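# MINIMAX DESIGNS FOR QUANTILE REGRESSION UNDER ARBITRARY HETEROSCEDASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract** Kong and Wiens (2015) maximized the asymptotic mean squared error of quantile regression over misspecified responses, for a fixed variance function. We maximize over the response and over all variance functions with a bounded integral, and do so before passing to the limit. Their formula holds uniformly if the variances are bounded below. Without this bound the order of the loss changes: for polynomials of degree $k$ it is $n^{-(2k+2)/(4k+3)}$ rather than $n^{-1}$. In one variable we find the exact constant and the unique minimax design, which is not uniform. We then give a replicated design and an estimate which restore the order $n^{-1}$, for arbitrary regressors. At the least favourable error law, no design and no estimate has a smaller constant.

## 1 Introduction

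Box and Draper (1959) showed that a small error in a fitted response can outweigh the variance which a classically optimal design minimizes. Huber (1975) turned this into a minimax problem over an $L_2$-neighbourhood of the response, and Wiens (1998) added a full neighbourhood of variance functions. In a continuous design space the solutions are densities, and any fixed discretization of them has infinite maximum loss. Random designs avoid this difficulty; see Waite and Woods (2022), Azriel (2023) and Wiens (2024). All of this work concerns least squares.

Optimal designs for the regression quantiles of Koenker and Bassett (1978) were studied by Dette and Trampisch (2012), and model-robust designs by Kong and Wiens (2015). The main theorem of the latter article gives the maximum asymptotic mean squared error over Huber's neighbourhood, for a given variance function. From it the authors deduce that the uniform design is minimax against a one-parameter family of variance functions, the powers of the design density. Selvaratnam, Kong and Wiens (2021) treat nonlinear models, with a scale function which is given or is estimated by smoothing. Hu and Wiens (2026) obtain an analogous formula for M-estimates with smooth scores, on finite design spaces.

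In these three articles the limiting distribution is derived first and its mean squared error is then maximized. This leaves open the actual maximum loss, and the choice of design when only the average variance is bounded. For quantile regression the two questions are linked. As Angrist, Chernozhukov and Fernández-Val (2006) showed, the estimate weights the model error by the conditional density of the response, so that a region of small variance can have great influence.

In §2 we show that the formula of Kong and Wiens gives the actual maximum loss, to first order, uniformly over variance functions with a common positive lower bound. We then find the order of the maximum loss without that bound. In §3 we obtain its exact asymptotic value for polynomial regression, and minimize this over all design measures. In §4 the estimate is also at our disposal. We show that the minimax value which Kong and Wiens found for their one-parameter family can be attained against the whole class of variance functions, and cannot be lowered even by sequential sampling. All proofs are in the Appendix.

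## 2 Approximate models and their maximum loss

Let $\chi\subset\mathbb R^q$ be compact, with Lebesgue measure $\mathrm{vol}(\chi)>0$. An observation at $x\in\chi$ is
$$Y=Y_\tau(x)+\sigma(x)\varepsilon,\qquad Y_\tau(x)=f'(x)\theta+\delta(x).$$
The errors are i.i.d., with distribution function $G$ satisfying $G(0)=\tau\in(0,1)$. We write $\|\cdot\|$ for the norm of $L_2(\chi,dx)$ and $|\cdot|$ for the Euclidean norm. After a linear reparameterization, the $p$ regressors satisfy $\int ff'dx=I$. Their span is denoted by $\mathcal F$.

The departures from the fitted model range over
$$\Delta(d)=\Big\{\delta:\int f\delta\,dx=0,\ \|\delta\|\le d\Big\},\qquad \Sigma=\{\sigma:\sigma>0,\ \|\sigma\|\le1\}.$$
The loss of a predictor $\hat Y$ is the finite-sample quantity
$$\mathrm{IMSE}=E\|\hat Y-Y_\tau\|^2 ,$$
in which the expectation includes any randomness in the design. Suprema over $\delta$ are understood to be over $\theta\in\mathbb R^p$ as well.

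Until §4 we take $d=\eta_n=\eta/\sqrt n$, with $\eta>0$ fixed. The design points are drawn independently from a design measure $\xi$, an implementation suggested in §3.2 of Kong and Wiens (2015). The density of $\xi$, when there is one, is $m$. The predictor is $f'\hat\theta$, where $\hat\theta$ is any measurable minimizer of $\sum_i\rho_\tau(Y_i-f'(x_i)t)$. Here $\rho_\tau(r)=r\psi_\tau(r)$ and $\psi_\tau(r)=\tau-I(r<0)$.

We use two conditions.

**(C1)** $G$ has a positive, Lipschitz continuous density $g$, and $E\varepsilon^2<\infty$.

**(C2)** $f$ is bounded, and for some $\alpha>0$ and $C<\infty$,
$$V(t):=\sup_{v\in\mathcal F,\ \|v\|=1}\mathrm{vol}\{x:|v(x)|\le t\}\le Ct^\alpha\qquad(t>0).$$

Put $g_0=g(0)$ and $\omega^2=\tau(1-\tau)/g_0^2$.

### 2.1 Maximum IMSE over $\Delta$; variances bounded below

Define $P_0=\int ff'm\,dx$ and $P_j=\int ff'(m/\sigma)^jdx$ for $j=1,2$. Theorem 3 of Kong and Wiens (2015) fixes $\sigma$ and $\sqrt n\,\delta$, passes to the limit, and then maximizes over $\sqrt n\,\delta$. The result is
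$$\mathcal L(m|\sigma)=\omega^2\,\mathrm{tr}\big(P_1^{-1}P_0P_1^{-1}\big)+\eta^2\,ch_{\max}\big(P_1^{-1}P_2P_1^{-1}\big),\tag{1}$$
where $ch_{\max}$ denotes the largest eigenvalue. Against the family $\sigma\propto m^{r/2}$, $r\in\mathbb R$, they show that the uniform design is minimax. The minimax value is
$$p\omega^2+\eta^2.\tag{2}$$

Our first result brings the maximum inside the limit.

**Theorem 1.** *Assume (C1) and (C2), and let $m$ be bounded. For every $a>0$,*
$$n\sup_{\delta\in\Delta(\eta_n)}\mathrm{IMSE}\longrightarrow\mathcal L(m|\sigma),$$
*uniformly over those $\sigma\in\Sigma$ with $\sigma\ge a$.*

### 2.2 Maximum IMSE over $\Delta$ and $\Sigma$

The lower bound on $\sigma$ cannot be removed. Define
$$\mathcal R_n(\xi)=\sup_{\delta\in\Delta(\eta_n),\ \sigma\in\Sigma}\mathrm{IMSE}.$$

**Theorem 2.** *Assume (C1) and (C2), and let $m$ be bounded. Then for all large $n$,*
$$\mathcal R_n(\xi)\le C\,n^{-(2+2\alpha)/(4+3\alpha)}.$$
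*If also $\inf m>0$ and $\liminf_{t\downarrow0}V(t)/t^\alpha>0$, then the reverse inequality holds with another positive constant.*

Large variances play no part in the lower bound. The least favourable order is reached by starting from a constant variance and reducing it on a small set.

**Example 2.1.** Let $\mathcal F$ consist of the polynomials of total degree at most $k\ge1$ on a convex body. The inequality of Brudnyi and Ganzburg (1973) states that, for $v\in\mathcal F$ and $E\subset\chi$,
$$\sup_\chi|v|\le\{4q\,\mathrm{vol}(\chi)/\mathrm{vol}(E)\}^k\sup_E|v|.$$
Thus (C2) holds with $\alpha=1/k$. The $k$th power of an affine function vanishing at an interior point shows that this exponent is exact. For densities bounded away from $0$ and $\infty$, $\mathcal R_n$ is therefore of order $n^{-(2k+2)/(4k+3)}$ in every dimension. This is $n^{-4/7}$ for first order models and $n^{-6/11}$ for second order models.

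## 3 Designs minimizing the maximum IMSE: polynomial regression

In this section $\chi=[-1,1]$ and $\mathcal F$ consists of the polynomials of degree at most $k\ge1$, so that $p=k+1$.

An informal account of the worst case will explain the quantities which follow. Suppose that the fit is in error by $r(x-z)^k$. On a window of width $h$ around $z$, let $\delta$ imitate this error and let $\sigma$ be very small. This requires $r^2h^{2k+1}\asymp\eta_n^2$. The window then contributes a term of order $h^{k+1}$ to the estimating equations, and the rest of $\chi$ an opposing term of order $r$. Equating these gives the rate of Example 2.1. The constant depends on the best use of the window, and on its location.

For the first of these, call a pair $(P,s)$ *admissible* if $P$ is a polynomial of degree exactly $k$, $s:\mathbb R\to[\tau-1,\tau]$ is measurable, $\int|s|(1+|y|^k)dy<\infty$, and $\int s\,y^jdy=0$ for $0\le j<k$. Define
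$$\mathrm{cost}(P,s)=\int_{\mathbb R}P^2\Big(\frac{s}{\psi_\tau(P)}\Big)^+dy,$$
$$\Gamma=\sup\Big\{\int sP\,dy:\ (P,s)\text{ admissible},\ P\text{ has leading coefficient }\pm1,\ \mathrm{cost}(P,s)\le1\Big\}.$$
This constant depends only on $k$ and $\tau$, and $0<\Gamma<\infty$.

For the location, put $\kappa=(4k+2)/(4k+3)$ and
$$D(z)=\int_{-1}^1(x-z)^{2k}dx,\qquad Q_m(z)=\Big(\int_{-1}^1m^{2/3}(x)\,|x-z|^{4k/3}dx\Big)^{3/2},$$
$$\mathcal J(m)=\operatorname*{ess\,sup}_{z\in\chi}\ D(z)\Big\{\frac{m(z)}{Q_m(z)}\Big\}^{\kappa}.$$

**Theorem 3.** *Assume (C1). If $\xi$ has a continuous density $m$, then*
$$\lim_{n\to\infty}\Big(\frac n{\eta^2}\Big)^{\frac{2k+2}{4k+3}}\mathcal R_n(\xi)=\Big(\frac{\Gamma}{g_0}\Big)^{\kappa}\mathcal J(m).\tag{3}$$
*For an arbitrary density, the lower limit of the sequence in (3) is at least the right side. If $\xi$ is not absolutely continuous, then $\liminf\mathcal R_n(\xi)>0$.*

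The minimization of (1) is generally carried out numerically, and its solution depends on $\eta/\omega$. That of (3) reduces to a linear eigenvalue problem. Put $\beta=3\kappa/2$.

**Theorem 4.** *The largest eigenvalue $\lambda$ of*
$$\int_{-1}^1|x-z|^{4k/3}\phi(x)\,dx=\lambda\,D^{1/\beta}(z)\,\phi(z),\qquad z\in\chi,\tag{4}$$
*is simple, and has a positive, continuous eigenfunction $\phi_*$. The density $m_*\propto\phi_*^{3/2}$ is the unique minimizer of $\mathcal J$, and $\mathcal J(m_*)=\lambda^{-\beta}$. It is therefore the unique asymptotically minimax design measure, for every $\tau$, $\eta$ and $G$. The uniform density $m_0$ satisfies*
$$\mathcal J(m_0)=\frac{\{(4k+3)/3\}^{\beta}}{2k+1},\qquad 1<\frac{\mathcal J(m_0)}{\mathcal J(m_*)}\le2^{2k/(4k+3)}<\sqrt2 .$$

**Example 3.1.** Consider median regression on a straight line. By translation and reflection we may take $P(y)=y$. With $A=(s/\psi_\tau(P))^+\in[0,1]$ we have $\int sP\le\frac12\int A|y|$, and the constraint is $\int Ay^2\le1$. The bound is largest when $A$ is the indicator of $|y|\le(3/2)^{1/3}$, and is then attained by $s=\frac12A\,\mathrm{sign}(y)$. Thus $\Gamma=\frac12(3/2)^{2/3}$, and the uniform design has
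$$\mathcal R_n\sim\tfrac13\big(\tfrac73\big)^{9/7}\big(\tfrac32\big)^{4/7}(2g_0)^{-6/7}\,(\eta^2/n)^{4/7}.$$

**Example 3.2.** For cubic regression the kernel in (4) is $(x-z)^4$, and $\phi_*$ is even by uniqueness. Hence
$$m_*(z)=\frac{(a_0+a_2z^2+a_4z^4)^{3/2}}{\{(1-z)^7+(1+z)^7\}^{15/14}},$$
and (4) becomes a $3\times3$ eigenvalue problem for $(a_0,a_2,a_4)$.

## 4 IMSE minimizing designs and estimates

We now allow any *strategy*. Each design point may depend on the earlier observations and on an independent randomization. The predictor may be any function on $\chi$ computed from the data, and need not lie in $\mathcal F$. The regressors need only be square integrable. Condition (C2) is dropped, so that splines are included.

Consider the following strategy, for large $n$. Put $M=\lceil n^{1/3}\rceil$, $\ell=\lfloor n/M\rfloor$ and $m_\dagger=|f|^2/p$.

1. Draw $x_1,\dots,x_M$ independently from $m_\dagger$, and form $H=M^{-1}\sum_jf(x_j)f'(x_j)/m_\dagger(x_j)$. Repeat the draw until $H$ is within $M^{-1/3}$ of $I$ in spectral norm.
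2. Make $\ell$ observations at each $x_j$. Let $Z_j$ be their order statistic of rank $\lceil\ell\tau\rceil$.
3. Predict by $f'\tilde\theta$, where $\tilde\theta=H^{-1}M^{-1}\sum_jf(x_j)Z_j/m_\dagger(x_j)$.

The ingredients are known. Regression on sample quantiles goes back to Chamberlain (1994); see also Jana and Sengupta (2019). The density $m_\dagger$ and its weights are those of Cohen and Migliorati (2017), and the redrawing is used by Haberstich, Nouy and Perrin (2022). Adcock, Hientzsch, Narayan and Xu (2025) combine this density with replication in order to estimate a mean. Our contribution is that this combination solves the present minimax problem.

**Theorem 5.** *(i) Under (C1) the strategy above satisfies, simultaneously for all $d\ge0$,*
$$\sup_{\delta\in\Delta(d),\ \sigma\in\Sigma}\mathrm{IMSE}\le(1+o(1))\Big(\frac{p\omega^2}{n}+d^2\Big).$$
*The term $o(1)$ depends only on $n$, $p$, $\tau$, $g_0$, and bounds on $E\varepsilon^2$ and on the Lipschitz constant of $g$.*

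*(ii) Let $g(z)=g_0\exp[-g_0\rho_\tau(z)/\{\tau(1-\tau)\}]$, the asymmetric Laplace density, which satisfies (C1). For every $n$, every $d\ge0$ and every strategy,*
$$\sup_{\delta\in\Delta(d),\ \sigma\in\Sigma}\mathrm{IMSE}\ge\frac{p\omega^2}{n}+d^2 .$$

With $d=\eta_n$, $n$ times the minimax loss therefore tends to (2). The same is true if the maximum is also taken over a class of error laws which contains the Laplace law and has a common $g_0$ and common bounds in (C1). The strategy uses no knowledge of $d$, $\sigma$ or $G$.

On a finite design space with more than $p$ points, and with integrals replaced by averages, (i) is unchanged and (ii) holds for predictors in $\mathcal F$.

## 5 Summary and concluding remarks

Formula (1) is the true first order maximum loss of quantile regression when the variance function is bounded below. Over all of $\Sigma$ the loss is of larger order. For polynomial regression on an interval the minimax design is then given by (4), and the uniform design, though never minimax, is within a factor $\sqrt2$ of it.

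Much more is gained by changing the sampling and the estimate together. Replicating at a small number of random sites, and weighting the sample quantiles by the design density alone, removes the influence of regions of small variance.

Two limits of these results should be noted. Theorems 1–4 concern independent sampling from a fixed measure, and we have not determined the best dependent design for the unweighted estimate. The lower bound of Theorem 5 is for the least favourable error law, and does not exclude gains at other laws.

## Appendix: Derivations

In the proofs of Theorems 1–3 we take $\theta=0$, by equivariance. Any function of norm at most $d$ is the sum of a member of $\mathcal F$ and a member of $\Delta(d)$. In computing $\mathcal R_n$ we may therefore let $Y_\tau=\delta$ range over the whole ball $\|\delta\|\le\eta_n$. Positive constants $c,C$ do not depend on $n$, $\delta$ or $\sigma$.

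Put $B=\sup|f|$, $\tau_*=\min(\tau,1-\tau)$ and $\hat u=f'\hat\theta$. For $u\in\mathcal F$ define
$$s_u=\tau-G\Big(\frac{u-\delta}\sigma\Big),\qquad S(u)=\int fs_u\,d\xi,\qquad S_n(u)=\frac1n\sum_if(x_i)\psi_\tau(Y_i-u(x_i)),$$
so that $ES_n(u)=S(u)$. Let $\Omega_n$ be the event $\{|S(\hat u)|\le n^{-2/5}\}$. Finally put
$$t_n=\eta_n^{2/(4+3\alpha)},\qquad r_n=t_n^{1+\alpha}.$$
Then $\eta_n^2=r_n^3t_n$, $n^{-1/3}=o(r_n)$ and $r_n=o(n^{-1/4})$.

We use the following maximal inequality (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). For i.i.d. variables $W_i$, a VC-subgraph class of functions $\varphi$ with envelope $\Phi$, and $j\ge2$,
$$E\sup_\varphi\Big|\frac1n\sum_i\varphi(W_i)-E\varphi\Big|^j\le Cn^{-j/2}E\Phi^j,\tag{A.1}$$
where $C$ depends only on $j$ and the VC index. The classes used below come from the indicators $I(y<u(x))$, $u\in\mathcal F$, by multiplying by one fixed function and adding another. Their indices are thus bounded in terms of $p$.

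**Lemma 1.** *Assume (C1) and (C2). (i) For any $\xi$, $\Pr(\Omega_n^c)\le Cn^{-2}$. (ii) If $m$ is bounded, then $E[\|\hat u\|^2;\Omega_n^c]\le Cn^{-2}$ for large $n$.*

**Proof.** (i) Given the design, the responses have a joint density. So almost surely no member of $\mathcal F$ interpolates more than $p$ of them, and the subgradient condition gives $|S_n(\hat u)|\le pB/n$. Now apply (A.1) to $S_n-S$ with $j=20$, and use Markov's inequality.

(ii) By (i), it suffices to find $T_0$ such that $E[\|\hat u\|^2;\|\hat u\|>T_0]\le Ce^{-cn}$.

For a set $J$ of indices let $\Lambda_J=\inf_{|t|=1}\sum_{i\in J}|f'(x_i)t|$. This is superadditive in $J$. If $J$ has $p$ elements, then $\Lambda_J$ is at least a constant times the absolute determinant of the vectors $f(x_i)$, $i\in J$. That determinant is at least $\prod_i|f'(x_i)e_i|$, where $e_i$ is a unit vector orthogonal to, and determined by, the preceding vectors. By (C2) and successive conditioning, $E\Lambda_J^{-\alpha/2}<\infty$.

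By the arithmetic–geometric mean inequality, a union $J$ of $\lceil8/\alpha\rceil$ such blocks has $E\Lambda_J^{-4}<\infty$. Put $\Lambda=n^{-1}\Lambda_{\{1,\dots,n\}}$ and $\Lambda_-=n^{-1}\Lambda_{\{2,\dots,n\}}\le\Lambda$. Splitting the indices into such unions, and using the inequalities of Jensen and Hoeffding, we obtain $c_0>0$ such that, for large $n$,
$$E\Lambda_-^{-4}\le C,\qquad \Pr(\Lambda_-<c_0)\le e^{-cn}.$$

Since $\rho_\tau(y-u)-\rho_\tau(y)\ge\tau_*|u|-\min(|y|,|u|)$, comparison of a nonzero $\hat u$ with $0$ gives
$$\tau_*\Lambda\le\frac1n\sum_i\min\big(|Y_i|/\|\hat u\|,\ B\big).\tag{A.2}$$
Also $EY_1^2\le C$. By (A.2), exchangeability, and the independence of $Y_1$ and $\Lambda_-$,
$$E[\|\hat u\|^2;\Lambda<c_0]\le\tau_*^{-2}E[Y_1^2\Lambda^{-2};\Lambda<c_0]\le C\,E[\Lambda_-^{-2};\Lambda_-<c_0]\le Ce^{-cn}.$$

If $\Lambda\ge c_0$ and $\|\hat u\|\ge T$, then (A.2) forces at least $c_1n$ of the $|Y_i|$ to exceed $\tau_*c_0T/2$, where $c_1=\tau_*c_0/(2B)$. For large $T$ this has probability at most $2^n(C/T^2)^{c_1n}$. Integration of this tail from a large $T_0$ completes the proof. $\square$

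For $F\subset\chi$ write $N_F(u)=\{\int_F(mu^2)^{2/3}dx\}^{3/2}$, and put $N=N_\chi$. By Hölder's inequality,
$$\int_F\frac{mu^2}{\tilde\sigma}\,dx\ge\frac{N_F(u)}{\|\tilde\sigma\|}\quad\text{for every positive }\tilde\sigma\in L_2.\tag{A.3}$$
Under (C2), $N$ has a positive minimum on the unit sphere of $\mathcal F$. If $m$ is bounded, then Hölder's inequality also shows that $N_F(v)-N(v)\to0$ as $\int_{\chi\setminus F}v^2\to0$, uniformly for $v$ in bounded subsets of $\mathcal F$.

**Lemma 2.** *Assume (C1) and (C2). Let $m$ be bounded, $\|\delta\|\le\eta_n$, $\sigma\in\Sigma$ and $u\in\mathcal F$.*

*(i) The set $E=\{s_uu>0\}$ satisfies $\int_Eu^2dx\le\eta_n^2$.*

*(ii) If $0<\gamma<1$, $g_\gamma=\min_{|z|\le\gamma}g(z)$ and $F\subset\{|\delta|\le\gamma|u|\}$, then*
$$\int_F(s_uu)^-m\,dx\ge\frac{(1-\gamma)g_\gamma}{1+\|u\|/\gamma}\,N_F(u).$$

*(iii) For large $n$, $|S(u)|\le n^{-2/5}$ implies $\|u\|\le Cr_n$.*

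**Proof.** The function $s_u$ has the sign of $\delta-u$. Hence $|\delta|>|u|$ on $E$, which gives (i). On $F$,
$$-s_uu\ge g_\gamma|u|\min\{(1-\gamma)|u|/\sigma,\ \gamma\}\ge\frac{(1-\gamma)g_\gamma u^2}{\sigma+|u|/\gamma},$$
and (ii) follows from (A.3).

For (iii), write $u=rv$ with $\|v\|=1$, and suppose that $r\ge r_n$. Split $E$ according to whether $|v|\le t_n$. By (i),
$$\int_E|v|\,dx\le t_nV(t_n)+\frac{\eta_n^2}{r^2t_n}\le Cr_n .$$
For $F=\{|\delta|\le|u|/2\}$ we have $\int_{\chi\setminus F}v^2\le4\eta_n^2/r_n^2\to0$, so that $N_F(v)\ge c$. By (ii),
$$\frac{cr}{1+r}\le\int(s_uv)^-m\,dx\le|S(u)|+\int_E|v|m\,dx\le Cr_n .$$
Since $r_n\to0$, this gives $r\le Cr_n$. $\square$

**Proof of Theorem 1.** All bounds here are uniform in $\delta$ and in $\sigma\ge a$. By (A.3), $P_1^{-1}$ is bounded. Put $\mu=\int f\delta m/\sigma\,dx$ and $U_n=n^{-1}\sum_if(x_i)\psi_\tau(\varepsilon_i)$. On $\Omega_n$ we have $\|\hat u\|\le Cr_n$. As $g$ is Lipschitz, it follows that on this event
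$$S(\hat u)=-g_0(P_1\hat\theta-\mu)+O(\|\hat u-\delta\|^2)=-g_0(P_1\hat\theta-\mu)+o(n^{-1/2}).$$

The difference $S_n(u)-S(u)-U_n$ is the centred average of $f(x)\{\psi_\tau(Y-u(x))-\psi_\tau(\varepsilon)\}$. For $\|u\|\le Cr_n$ these functions have the envelope
$$B\,I\{|\varepsilon|\le(|\delta(x)|+BCr_n)/a\},$$
whose second moment is $O(r_n)$. By (A.1), the supremum of the difference over these $u$ has mean square $o(1/n)$.

Using $|S_n(\hat u)|\le pB/n$ on $\Omega_n$, and Lemma 1 off $\Omega_n$, we obtain
$$E\big|\hat\theta-P_1^{-1}(\mu+U_n/g_0)\big|^2=o(1/n).$$
Hence, for $\delta\in\Delta(\eta_n)$,
$$n\,\mathrm{IMSE}=\omega^2\,\mathrm{tr}(P_1^{-1}P_0P_1^{-1})+n|P_1^{-1}\mu|^2+n\|\delta\|^2+o(1).$$

The remaining maximization is the one leading to (1). We have $P_1^{-1}\mu=\int\varphi\delta\,dx$, where $\varphi=P_1^{-1}fm/\sigma-f$. The components of $\varphi$ are orthogonal to $\mathcal F$, and $\int\varphi\varphi'dx=P_1^{-1}P_2P_1^{-1}-I$. The maximum of $n|P_1^{-1}\mu|^2+n\|\delta\|^2$ is therefore $\eta^2ch_{\max}(P_1^{-1}P_2P_1^{-1})$. $\square$

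**Proof of Theorem 2.** The stated order is that of $r_n^2$. The upper bound follows from Lemma 1(ii) and Lemma 2(iii), since $\eta_n=o(r_n)$.

For the lower bound choose a unit $v_0\in\mathcal F$ and a set $E\subset\{|v_0|\le t_n\}$ of volume $c_1t_n^\alpha$, with a fixed $c_1\in(0,1]$. By (C2) there is $c_2>0$ such that every unit $v\in\mathcal F$ has $|v|>c_2t_n$ on at least half of $E$. For $a\in(0,1)$ put $u_0=ar_nv_0$ and $\delta=u_0I_E$. Then
$$\|\delta\|^2\le r_n^2t_n^{2+\alpha}=\eta_n^2.$$
Let $\sigma$ equal $\mathrm{vol}(\chi)^{-1/2}$ off $E$, and a smaller constant $\varsigma_n$ on $E$.

Consider $u=u_0+zv$, with $\|v\|=1$ and $z=ar_n/2$. On $E$,
$$-s_uv=v\{G(zv/\varsigma_n)-\tau\}\ge0 .$$
If $\varsigma_n$ is small enough, this is at least $\tau_*c_2t_n/2$ wherever $|v|>c_2t_n$, for every such $v$. Off $E$ we have $|s_u|\le C|u|$. Thus
$$-\int s_uv\,m\,dx\ge c_3r_n-Car_n\ge c_3r_n/2,$$
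once $a$ is fixed at a sufficiently small value.

The left side is nondecreasing in $z$. Hence $|S(u)|\ge c_3r_n/2>n^{-2/5}$ whenever $\|u-u_0\|\ge ar_n/2$ and $n$ is large. On $\Omega_n$ we therefore have $\|\hat u-\delta\|\ge ar_n/2-\eta_n$, and Lemma 1(i) completes the proof. $\square$

**Proof of Theorem 3.** Put $h=\eta_n^{2/(4k+3)}$. Then $r_n=h^p$ and $\eta_n^2=h^{2p}h^{2k+1}$, and the normalizing factor in (3) is $h^{-2p}$.

*Step 1: the constant $\Gamma$.* Take $P=y^k$, and let $s$ be a small positive multiple of the $k$th Legendre polynomial on $[-1,1]$ and zero elsewhere. This shows that $\Gamma>0$.

If $P$ has leading coefficient $\pm1$, then $|P|\le1$ only within distance $1$ of one of its complex roots. Since $sP\le|P|(s/\psi_\tau(P))^+$, we get $\int sP\le2k+\mathrm{cost}(P,s)$. Thus $\Gamma<\infty$.

The map $(P,s)\mapsto(t^{-1/2}P(\cdot/t),\,s(\cdot/t))$ preserves admissibility and cost. It multiplies the leading coefficient by $t^{-k-1/2}$, and $\int sP$ by $t^{1/2}$. So for leading coefficient $\pm b$, $b>0$, the supremum defining $\Gamma$ becomes $\Gamma b^{-1/(2k+1)}$. Note also that
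$$g_0b^2Q_m(z)\le m(z)\,\Gamma b^{-1/(2k+1)}\iff b^2\le\Big\{\frac{\Gamma m(z)}{g_0Q_m(z)}\Big\}^\kappa,\tag{A.4}$$
and that $v=\pm b(x-z)^k$ has $\|v\|^2=b^2D(z)$ and $N(v)=b^2Q_m(z)$.

*Step 2: upper bound; locating the window.* Let $m$ be continuous. Take any $\delta_n$, $\sigma_n$ and $u_n\in\mathcal F$ with $\|\delta_n\|\le\eta_n$, $\sigma_n\in\Sigma$ and $|S(u_n)|\le n^{-2/5}$. By Lemma 2(iii), the sequence $v_n=u_n/h^p$ is bounded. By Lemma 1, it suffices to show that every nonzero subsequential limit $v$ satisfies
$$\|v\|^2\le(\Gamma/g_0)^\kappa\mathcal J(m).$$
We pass to further subsequences without comment. Writing $s_n=s_{u_n}$ and $E_n=\{s_nv_n>0\}$, we have three facts.

(a) $\int s_nw\,m\,dx=o(h^p)$, uniformly for $w$ in bounded subsets of $\mathcal F$.

(b) $\int_{E_n}v_n^2dx\le h^{2k+1}$.

(c) If $\mathrm{vol}(I_n)\to0$, then $\liminf h^{-p}\int_{\chi\setminus I_n}(s_nv_n)^-m\,dx\ge g_0N(v)$.

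Fact (a) follows from the bound on $S(u_n)$, and (b) is Lemma 2(i). Fact (c) follows from Lemma 2(ii) with $F=\{|\delta_n|\le\gamma|u_n|\}\setminus I_n$, on letting $n\to\infty$ and then $\gamma\to0$.

By (a) and (c), $\int_{E_n}|v_n|\ge c'h^p$ for some $c'>0$ and all large $n$. By (b), the part of $E_n$ on which $|v_n|>2h^k/c'$ contributes at most $c'h^p/2$. Hence the set $\{x\in\chi:|v_n|\le2h^k/c'\}$ has volume at least $c'^2h/4$. This set is a union of at most $2k+1$ intervals, so it contains an interval $[z_n,z_n+c''h]$ with $c''>0$ fixed.

The polynomials
$$P_n(y)=h^{-k}v_n(z_n+hy)$$
are thus uniformly bounded on $[0,c'']$. We may suppose that $P_n\to P$ coefficientwise and that $z_n\to z$. The coefficient of $(x-z_n)^j$ in $v_n$ is $h^{k-j}$ times that of $y^j$ in $P_n$. Therefore $v=\pm b(x-z)^k$ with $b>0$, and $P$ has degree $k$ and leading coefficient $\pm b$.

*Step 3: upper bound; the limit in the window.* Put $\bar s_n(y)=s_n(z_n+hy)$ and $\zeta_n(y)=\bar s_n(y)m(z_n+hy)$, both being zero if $z_n+hy\notin\chi$. We may suppose that $\bar s_n\to s$ weak\* in $L_\infty(\mathbb R)$. Then $s$ takes values in $[\tau-1,\tau]$, and $\zeta_n\to m(z)s$ weak\*. Facts (a) and (b) become
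$$\int\zeta_ny^jdy\to0\quad(0\le j\le k),\qquad\int_{\{\bar s_nP_n>0\}}P_n^2\,dy\le1.\tag{A.5}$$

There is $L_0$ such that $|P_n(y)|\ge b|y|^k/2$ for $|y|\ge L_0$ and large $n$. By the second part of (A.5), there is then a constant $C'$ with
$$\int_{|y|>L}(\zeta_nP_n)^+dy\le C'L^{-k}\qquad(L\ge L_0).$$
By the first part, $\int\zeta_nP_n\to0$. Fact (c), with $I_n=[z_n-Lh,z_n+Lh]$, now yields
$$m(z)\int_{-L}^LsP\,dy\ge g_0b^2Q_m(z)-C'L^{-k}.\tag{A.6}$$
In particular $m(z)>0$.

The integrals $\int(\zeta_nP_n)^+$ are bounded. Hence so are $\int|\zeta_nP_n|$ and $\int|\zeta_n|(1+|y|^k)$. It follows that $\int|s|(1+|y|^k)<\infty$, and that for $j<k$ the tails of $\int\zeta_ny^j$ are uniformly small. By (A.5), $\int sy^j=0$ for $j<k$. Thus $(P,s)$ is admissible.

To bound its cost, let $H_L=\{|y|\le L,\ sP>0,\ |P|>1/L\}$. For large $n$, $P_n$ and $P$ have the same sign on $H_L$, and there $\bar s_n/\psi_\tau(P)\le I(\bar s_nP_n>0)$. Hence
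$$\int_{H_L}\frac{P^2s}{\psi_\tau(P)}=\lim_n\int_{H_L}\frac{P_n^2\bar s_n}{\psi_\tau(P)}\le1 .$$
Let $L\to\infty$, here and in (A.6). We obtain $\mathrm{cost}(P,s)\le1$ and then, by Step 1, the inequalities (A.4). So $\|v\|^2=b^2D(z)\le(\Gamma/g_0)^\kappa\mathcal J(m)$.

*Step 4: lower bound; choosing a profile.* Let $m$ be any density. Let $z\in(-1,1)$ be a Lebesgue point of $m$ with $m(z)>0$, and let $b>0$ satisfy (A.4) strictly. It suffices to prove that
$$\liminf h^{-2p}\mathcal R_n\ge b^2D(z).$$

Choose an admissible pair $(P,s)$ with leading coefficient $\pm b$, cost at most $1$, and $m(z)\int sP>g_0b^2Q_m(z)$. Put $v=\pm b(x-z)^k$, with the same sign. Let $\sigma_*\propto(mv^2)^{1/3}$ have norm $1$, and put $\sigma_1=(1-2\gamma)\sigma_*+\gamma$ for a small $\gamma>0$. Then $\sigma_1\ge\gamma$, $\|\sigma_1\|<1$, and
$$g_0\int\frac{mv^2}{\sigma_1}dx\le\frac{g_0N(v)}{1-2\gamma}<m(z)\int sP\,dy.$$
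Multiply $s$ by a factor in $(0,1)$ so that
$$m(z)\int sP\,dy=g_0\int\frac{mv^2}{\sigma_1}\,dx.\tag{A.7}$$

Next truncate $s$ to $[-L,L]$, and restore its moments of orders $0,\dots,k$ by adding a polynomial of degree at most $k$ on $[0,1]$. This correction tends to zero as $L\to\infty$. For a large fixed $L$ we thus have an admissible pair satisfying (A.7), with cost less than $1$. Its function $s$ is supported in $[-L,L]$ and takes values in a compact subset of $(\tau-1,\tau)$.

Since $z$ is a Lebesgue point, $m(z+hy)\to m(z)$ in $L_1[-L,L]$. So there are polynomials $\pi_n\to0$, of degree at most $k$, such that $\bar s_n=s+\pi_nI_{[0,1]}$ satisfies
$$\int_{-L}^L\bar s_n\,y^jm(z+hy)\,dy=h^{k-j}g_0\int\frac{v(x)(x-z)^jm(x)}{\sigma_1(x)}\,dx,\qquad0\le j\le k.\tag{A.8}$$
Indeed, by admissibility and (A.7), $s$ satisfies these equations up to $o(1)$, and the matrix $\int_0^1y^{i+j}m(z+hy)dy$ has a nonsingular limit. For large $n$, $\bar s_n$ takes values in $(\tau-1,\tau)$, and $\mathrm{cost}(P,\bar s_n)\le(1+\gamma')^{-2}$ for a fixed $\gamma'>0$.

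*Step 5: lower bound; construction of $\delta$ and $\sigma$.* On $H_n=\{\bar s_nP>0\}$ the function $A_n=\bar s_n/\psi_\tau(P)$ lies in $[0,1]$. By Lyapunov's convexity theorem, for any finite family of integrable functions $\varphi$ there is a set $E_n\subset H_n$ with $\int_{E_n}\varphi=\int_{H_n}A_n\varphi$ for each of them. Apply this to $P^2$ and to $\psi_\tau(P)y^jm(z+hy)$, $0\le j\le k$. Then $\int_{E_n}P^2=\mathrm{cost}(P,\bar s_n)$, and (A.8) remains true with $\bar s_n$ replaced by
$$s_n^*=\psi_\tau(P)I_{E_n}+\bar s_nI(\bar s_nP<0).$$

Write $y=(x-z)/h$ and $u_n(x)=h^{p+k}P(y)$, so that $u_n/h^p\to v$. Define
$$(\delta,\sigma)=\begin{cases}(0,\ \sigma_1),&|y|>L,\\ \big((1+\gamma')u_n,\ \varsigma_n|u_n|\big),&y\in E_n,\\ \big(0,\ \min\{1,\,u_n/G^{-1}(\tau-\bar s_n)\}\big),&\bar s_nP<0,\\ (0,\ 1),&\text{otherwise.}\end{cases}$$
Here $\varsigma_n\in(0,1)$ is so small that $|s_{u_n}-\psi_\tau(P)|\le h^p$ for $y\in E_n$. For large $n$ we have $0<\sigma\le1$ on the window $I_n=\{x:|y|\le L\}$, and so $\sigma\in\Sigma$. Also
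$$\|\delta\|^2=(1+\gamma')^2h^{2p+2k+1}\int_{E_n}P^2dy\le\eta_n^2 .$$

In the third case of the definition, $s_{u_n}=\bar s_n$ unless the minimum equals $1$, and then both are $O(|u_n|)$. In the fourth case $s_{u_n}=O(|u_n|)$. Thus $s_{u_n}=s_n^*+O(h^p)$ on $I_n$. Off $I_n$ we have $s_{u_n}=-g_0h^pv/\sigma_1+o(h^p)$, uniformly. Since $\xi(I_n)\to0$, (A.8) shows that the two contributions to $\int s_{u_n}(x-z)^jm\,dx$ cancel up to $o(h^p)$, for each $j\le k$. Hence
$$S(u_n)=o(h^p).$$

*Step 6: lower bound; locating the estimate.* For a unit $w\in\mathcal F$ and $t\ge0$, the function $(s_{u_n}-s_{u_n+tw})w$ is nonnegative, and is nondecreasing in $t$. For $t\le h^p$ and large $n$, its integral against $m$ is at least
$$\frac{g_0t}{2}\int_{\chi\setminus I_n}\frac{w^2m}{\sigma_1}\,dx\ge c't,$$
where $c'>0$ does not depend on $w$ or $n$. Consequently, on $\Omega_n$,
$$c'\min(\|\hat u-u_n\|,\ h^p)\le|S(\hat u)|+|S(u_n)|=o(h^p).$$
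So $h^{-p}\|\hat u-\delta\|\to\|v\|$ uniformly on $\Omega_n$. Lemma 1(i) now gives $\liminf h^{-2p}\mathcal R_n\ge b^2D(z)$.

*Step 7: singular designs.* Suppose that $\xi(E)>0=\mathrm{vol}(E)$. Take $\delta=I_E$ and $\sigma$ constant. Then $\int s_ud\xi$ is continuous in $u$ and positive at $u=0$. As $\mathcal F$ contains the constants, $\|\hat u\|$ is bounded away from zero on $\Omega_n$ for large $n$, while $\|\delta\|=0$. $\square$

**Proof of Theorem 4.** This is the classical Collatz–Wielandt argument. Let $K$ be the integral operator in (4), and put $w=D^{1/\beta}$. With $\phi=m^{2/3}$,
$$\mathcal J(m)^{1/\beta}=\operatorname{ess\,sup}\ \frac{w\phi}{K\phi} .$$

The operator $w^{-1/2}Kw^{-1/2}$ is compact and self-adjoint, and its kernel is continuous and positive off the diagonal. A maximizer of its Rayleigh quotient has constant sign, since otherwise its absolute value would do strictly better. By the eigenvalue equation the maximizer is continuous and has no zeros. Two such functions cannot be orthogonal, and so $\lambda$ is simple.

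For every $\phi$, symmetry gives
$$\int\phi_*\,(w\phi-\lambda^{-1}K\phi)\,dx=0 .$$
Thus $\lambda^{-1}$ lies between the essential infimum and the essential supremum of $w\phi/K\phi$. It equals the supremum only if $K\phi=\lambda w\phi$ almost everywhere, that is, only if $\phi\propto\phi_*$. Minimaxity then follows from Theorem 3, since $m_*$ is continuous.

For the uniform density put $a=(4k+3)/3$ and $A_\pm=(1\pm z)^a$. As $a\beta=2k+1$,
$$\Big(\frac{w}{K1}\Big)^\beta=\frac{a^\beta}{2k+1}\cdot\frac{A_+^\beta+A_-^\beta}{(A_++A_-)^\beta}.$$
The last factor has minimum $2^{1-\beta}$, at $z=0$, and maximum $1$, at $z=\pm1$. Since $\beta-1=2k/(4k+3)$, the remaining claims follow. $\square$

**Proof of Theorem 5.** (i) We have $Z_j=Y_\tau(x_j)+\sigma(x_j)e_j$. The $e_j$ are i.i.d., are independent of the sites, and are distributed as $e=G^{-1}(U)$, where $U$ is the order statistic of rank $\lceil\ell\tau\rceil$ in a uniform sample of size $\ell$. The beta variable $U$ satisfies
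$$E(U-\tau)=O(\ell^{-1}),\qquad E(U-\tau)^2=\tau(1-\tau)/\ell+O(\ell^{-2}),\qquad E(U-\tau)^4=O(\ell^{-2}).$$
On a fixed neighbourhood of $\tau$, $G^{-1}(t)=(t-\tau)/g_0+O((t-\tau)^2)$. Off this neighbourhood the density of $U$ is at most $Ce^{-c\ell}$, and $\int_0^1G^{-1}(t)^2dt=E\varepsilon^2$. Hence
$$Ee=O(\ell^{-1}),\qquad Ee^2=(1+o(1))\,\omega^2/\ell ,$$
with the uniformity in $G$ stated in the theorem.

Now $\tilde\theta-\theta=H^{-1}\bar W$, where $\bar W$ is the average of
$$W_j=f(x_j)\{\delta(x_j)+\sigma(x_j)e_j\}/m_\dagger(x_j).$$
First suppose that the sites are not redrawn. Since $\int f\delta=0$, we have $EW_1=Ee\int f\sigma\,dx$. By Bessel's inequality this has length at most $|Ee|=O(n^{-2/3})$. Since $|f|^2/m_\dagger=p$,
$$E|W_1|^2\le p\big(d+\sqrt{Ee^2}\big)^2\le p(1+M^{1/2})d^2+p(1+M^{-1/2})Ee^2 .$$
Therefore
$$E|\bar W|^2\le|EW_1|^2+M^{-1}E|W_1|^2\le o(1)\,d^2+(1+o(1))\,p\omega^2/n .$$

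Also $EH=I$, and the expected squared Frobenius norm of $H-I$ is at most $p^2/M$. A draw is thus accepted with probability at least $1-p^2M^{-1/3}$. For the accepted draw, $E|\tilde\theta-\theta|^2$ is at most the preceding bound divided by $(1-M^{-1/3})^2(1-p^2M^{-1/3})$. Finally $\mathrm{IMSE}=E|\tilde\theta-\theta|^2+\|\delta\|^2$, and (i) follows.

(ii) For $\gamma\in(0,1)$ take
$$\sigma^2=(1-\gamma)|f|^2/p+\gamma/\mathrm{vol}(\chi),$$
so that $\sigma\in\Sigma$. Fix $\delta$ and condition on the randomization. The score for $\theta$ is
$$\mathcal U=-\sum_i\frac{g'(\varepsilon_i)}{g(\varepsilon_i)}\,\frac{f(x_i)}{\sigma(x_i)},$$
a sum of martingale differences. For this density $E(g'/g)^2=\omega^{-2}$. Whatever the strategy, it follows that $E|\mathcal U|^2\le np/\{(1-\gamma)\omega^2\}$.

Let $\theta$ have a smooth, compactly supported prior density $\pi$, with $\mathcal I(\pi)=\int|\nabla\pi|^2/\pi<\infty$. The van Trees inequality (Gill and Levit 1995) gives, for any estimate $\theta^*$,
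$$E|\theta^*-\theta|^2\ge\frac{p^2}{E|\mathcal U|^2+\mathcal I(\pi)}\ge\frac{p^2}{np/\{(1-\gamma)\omega^2\}+\mathcal I(\pi)}.\tag{A.9}$$
By dilating $\pi$ and letting $\gamma\to0$, the right side can be brought arbitrarily close to $p\omega^2/n$. For predictors in $\mathcal F$ the claim follows on fixing any $\delta\in\Delta(d)$ of norm $d$. This much of the argument applies equally to finite design spaces.

For a general predictor $\hat Y$, partition $\chi$ into $J>n$ cells of equal volume. Let $\delta=\pm d$ on each cell, with symmetric signs independent of each other and of $\theta$. Every resulting $Y_\tau$ is within distance $d$ of $\mathcal F$, and so belongs to the class over which we maximize.

Write $\delta=\delta_1+\delta_2$, where $\delta_1$ is the part on the cells containing design points. The likelihood involves only the signs on these cells. Given $\theta$, the randomization, the data and $\delta_1$, the remaining signs are therefore still symmetric. With $\theta^*=\int f(\hat Y-\delta_1)dx$, Bessel's inequality gives
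$$E\|\hat Y-Y_\tau\|^2=E\|\hat Y-\delta_1-f'\theta\|^2+E\|\delta_2\|^2\ge E|\theta^*-\theta|^2+d^2(1-n/J).$$
For each fixed choice of all the signs, $\theta^*$ is an estimate to which (A.9) applies. Letting $J\to\infty$ completes the proof. $\square$
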